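# When Does Locally Bayesian Learning Obey the Law of Large Numbers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally Bayesian agents (Li and Tan, 2020) reason as if their local networks were the whole network. We give every agent an i.i.d. stream of informative signals and let her reports reach her neighbors after a fixed lag. In every finite connected network, and for almost every profile of lags, all agents learn the state almost surely if and only if four conditions hold. There is at most one chordless circle of four or more agents. No agent is linked to all its members. No two unlinked agents have three common neighbors. No agent is cut off from the circle by two distinct two-agent bottlenecks. For equal lags, the original timing, we give a different necessary and sufficient condition. It covers every network in which no agent is linked to all members of such a circle. The remaining equal-lag case is settled only in part.

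JEL: D83, D85

Keywords: locally Bayesian learning, Law of Large Numbers, echo chambers, communication lags

## 1 Introduction

Evidence on many contested questions keeps arriving. Farmers who disagree about a fertilizer see another harvest every season, and parents who disagree about a vaccine see more children grow up. Someone who relied only on her own observations would eventually find the truth. Someone who also listens to her neighbors hears more, but part of what she hears is old news returning by another route. Does the new evidence eventually outweigh the old?

Li and Tan (2020) ask this about agents who remember everything and apply Bayes' rule, but take their local networks to be the entire network. They identify two sources of error. A *simple circle*, meaning a chordless circle of at least four agents, repeats information. A failure of *local connection symmetry*, meaning two linked agents with two unlinked common neighbors, makes opinions swing. When local connection symmetry holds, they show that the Law of Large Numbers survives one simple circle but not two. When it fails, they do not determine what happens almost surely. For networks with both sources of error they report simulations and leave the characterization open.

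We give a characterization for all networks when timing is generic. Each agent's reports reach her neighbors after a fixed lag, and Li and Tan's model is the case of equal lags. Call a network a *loose quilt* if

1. it has at most one simple circle,
2. no agent is linked to every member of a simple circle, and
3. any two unlinked agents have at most two common neighbors.

A *gate* between an agent and the circle is a linked pair of other agents, off the circle, who together block all her paths to it although neither does so alone. Theorem 1 states that, for almost every profile of lags, everyone learns the truth almost surely if and only if the network is a loose quilt in which no agent has two gates between herself and the circle.

Outside loose quilts the failure is severe. If the lags are rationally independent, the influence of some signal grows exponentially. A finite run of bad luck then prevents some agent from learning, whatever signals follow. Inside loose quilts, influence grows at most polynomially under any lags.

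Equal lags are exceptional, because all gates then swing with the same period. Theorem 2 gives the exact condition for learning under equal lags in every network that satisfies condition 2. This class contains every network with local connection symmetry, every network without simple circles, and Li and Tan's five-agent example with both sources of error. Under equal lags, the Law of Large Numbers can fail among five agents with no echo chamber at all, and adding an echo chamber can restore it. For equal lags in networks that violate condition 2, we prove failure only under further hypotheses.

The analysis starts from a closed-form solution of the learning rule in every network. Negative weights prevent a direct use of the Perron–Frobenius theorem, so we prove exponential growth by tracking the signs of the eigenvalues of a symmetric matrix. In loose quilts, the competition between evidence and swings becomes a problem of counting lattice points.

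### Literature review

The closest work is Li and Tan (2020). We use the numbering of its March 2019 version. Theorem 2 contains the learning criterion in their Proposition 3. Li and Tan (2021) study agents with limited depth of reasoning.

With recurring informative signals, standard averaging rules find the truth in every connected finite network (Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi, 2012; Molavi, Tahbaz-Salehi, and Jadbabaie, 2018). Theorem 1 shows how much of this robustness is lost when agents try to remove repetition using local knowledge. Eyster and Rabin (2010) study neglected repetition in sequential learning. Arieli, Sandomirskiy, and Smorodinsky (2020) ask that learning survive when only some agents take part, a requirement related to our Proposition 3.

Several tools come from other fields. The coefficients in our solution are the counting numbers of Kikuchi (1951) and Yedidia, Freeman, and Weiss (2005). Without simple circles, the matrix identities are those of decomposable Gaussian models (Lauritzen, 1996). Without triangles, the matrix is the one in the Ihara–Bass formula and its multivariable version (Bass, 1992; Watanabe and Fukumizu, 2009). Networks satisfying condition 2 are the 3-locally chordal graphs of Abrishami, Knappe, and Kobler (2025), who also describe companion work extending clique trees to such graphs. The special role of rationally independent delays is familiar from difference equations (Hale and Verduyn Lunel, 1993). Our lattice-point estimate rests on a weak form of a theorem of Spencer (1942), which we prove for completeness. See Borda (2016) for related estimates.

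Section 2 describes the model and Section 3 solves it. Section 4 determines when agents learn, and Section 5 studies exponential growth. The Appendix contains the proofs.

## 2 The model

### 2.1 Network

The network is a finite, connected, undirected graph on agents $g=\{1,\dots,n\}$. Let $g_i$ consist of $i$ and her neighbors. A *clique* is a nonempty set of pairwise linked agents, and for a clique $C$ we write $g_C=\bigcap_{i\in C}g_i$. A *subnetwork* is a set of agents together with all the links among them.

A network is *chordal* if it has no simple circle. A *wheel* is a simple circle together with one further agent linked to all its members. A network is *wheel-free* if no subnetwork is a wheel.

### 2.2 Information structure

There are finitely many equally likely states. Every agent receives a signal from a finite set at each date $\nu=0,1,2,\dots$. Given the state, all signals are independent, and each agent's signals are identically distributed. Her signal distributions have full support and differ across states. These last two properties hold with probability one in Li and Tan's information structure.

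Fix states $\theta\ne\theta'$. Let $\xi^j_\nu$ be the log-likelihood ratio of $\theta$ to $\theta'$ for agent $j$'s date-$\nu$ signal. It is bounded, takes both signs, and has positive mean under $\theta$. Write $X^j(t)=\sum_{\nu\le t}\xi^j_\nu$.

### 2.3 Communication and learning

Time is continuous. Agent $i$ continuously reports her *estimate* $\beta^i(t)$, her log odds of $\theta$ to $\theta'$. Her neighbors hear it at $t+\tau_i$, where the *lag* $\tau_i>0$ is known in her local network. All estimates are zero at negative dates. Let $z_i$ be the operator that delays a function by $\tau_i$, and let

$$u_i=z_i+z_i^2+\cdots=\frac{z_i}{1-z_i}.$$

It is common knowledge that each agent takes her local network to be the whole network. She explains any surprise, at any date, as a private signal, and infers nothing from its timing.

For a clique $C$, let $\gamma^C(t)$ be the estimate based on the reports from $g_C$ that have arrived by $t$, computed as if $g_C$ were the whole network. On this view, $\beta^h(t)-\gamma^{C\cup\{h\}}(t)$ is the sum of $h$'s signals in $(t-\tau_h,t]$. Adding its values at $t-\tau_h,t-2\tau_h,\dots$ recovers all his signals up to $t-\tau_h$. We therefore define the learning rule by

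$$\gamma^C=\sum_{h\in g_C}u_h\big(\beta^h-\gamma^{C\cup\{h\}}\big),\qquad \beta^i=\gamma^{\{i\}}+(1-z_i)X^i. \tag{1}$$

By *equal lags* we mean $\tau_i=1$ for all $i$. Multiplying (1) by $1-z$ then gives equations (2)–(5) of Li and Tan, with dates shifted by one and with $\gamma^C$, $|C|\ge2$, as their higher-order estimates.

**Definition 1.** Learning is *asymptotically efficient* if, in every state, every agent's belief in that state converges to one almost surely.

## 3 Solving the learning rule

Define the *counting number* of a clique and the *Euler characteristic* of the network by

$$c_C=\sum_{D\supseteq C}(-1)^{|D|-|C|},\qquad \chi=\sum_D(-1)^{|D|-1},$$

where the sums run over cliques. Exchanging the order of summation gives

$$\sum_{D\supseteq C}c_D=1,\qquad \sum_C c_C=\chi. \tag{2}$$

Treat the $z_i$ as commuting variables, and let $Z=\operatorname{diag}(z_i)$. Let $\Sigma_C$ be the matrix indexed by $C$ with diagonal entries $1/z_i$ and all other entries equal to one. Here and below, smaller matrices are padded with zeros when added. Set

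$$H=\sum_C c_C\,\Sigma_C^{-1},\qquad \Sigma=H^{-1},\qquad P=\Sigma Z.$$

**Proposition 1.** *The entries of $P$ are rational functions with power series $P_{ij}=\sum_{m\in\mathbb N^n}p_{ij}(m)z^m$ that converge near zero. For every network and all lags,*

$$\beta^i(t)=\sum_j\sum_{\nu\le t}a_{ij}(t-\nu)\,\xi^j_\nu,\qquad\text{where}\quad a_{ij}(t)=\sum_{m\cdot\tau\le t}p_{ij}(m). \tag{3}$$

*The matrix $P$ of a subnetwork is obtained by keeping its rows and columns and setting $z_v=0$ for all other agents $v$.*

We call $a_{ij}(t)$ the *influence* on $i$ of a signal that $j$ received $t$ units of time earlier.

**Example 1.** In the diamond with a link, the linked agents 2 and 4 are both linked to agents 1 and 3. Then

$$P_{31}=z_1\,\frac{z_2+z_4-2z_2z_4}{1-z_2z_4}.$$

The influence $a_{31}$ swings with period $\tau_2+\tau_4$. Under equal lags it takes the values $0,0,2,0,2,\dots$, as in Li and Tan's Example 4. ⋄

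## 4 When do agents learn the truth?

### 4.1 Loose quilts

**Definition 2.** A network is a *loose quilt* if it has at most one simple circle, is wheel-free, and has no two unlinked agents with three common neighbors.

**Definition 3.** A *gate* between agent $i$ and a set of agents $W$ is a linked pair, disjoint from $W\cup\{i\}$, that meets every path from $i$ to $W$ while neither of its members does so alone. The *depth* $r$ of a loose quilt is the largest number of gates between an agent and the simple circle. If there is no simple circle, $r=0$.

Distinct gates may share an agent. In Example 1, $\{2,4\}$ is a gate between agents 1 and 3. The next two lemmas show that gates and the circle account for all lasting movement in a loose quilt.

**Lemma 1.** *In a chordal loose quilt,*

$$\Sigma(i,j)=\frac{N_{ij}(z)}{\prod_{\{a,b\}}(1-z_az_b)},$$

*where the product runs over the gates between $i$ and $j$. Here $N_{ii}=1/z_i$, $N_{ij}$ is a polynomial for $i\neq j$, and $N_{ij}(-1,\dots,-1)\ne0$. If $z_v=e^{-s\tau_v}$ for all $v$, then $\Sigma(i,j)\to1$ as $s\to0$.*

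**Lemma 2.** *Let the network be wheel-free with exactly one simple circle $O=(o_1\dots o_\ell)$. Each component that remains after deleting $O$ has all its neighbors on $O$ within one link $e_p=\{o_{p-1},o_p\}$. Assign it to one such link. The link $e_p$ and its assigned components form a connected chordal subnetwork, the $p$th piece. Let $\Sigma^p$ be its matrix, and for $i$ in that piece put*

$$\rho_i^+=\Sigma^p(i,o_p),\qquad\rho_i^-=\Sigma^p(i,o_{p-1}).$$

*Let $w=\prod_{v\in O}z_v$, and let $w_{pq}=z_{o_p}\cdots z_{o_{q-1}}$, read forward around $O$, with $w_{pp}=w$. For $i$ in piece $p$ and $j$ in piece $q$,*

$$\Sigma(i,j)=\mathbf 1_{p=q}\,\Sigma^p(i,j)+\frac{w_{pq}\,\rho_i^+\rho_j^-+w_{qp}\,\rho_i^-\rho_j^+}{1-w}. \tag{4}$$

### 4.2 Generic lags

**Theorem 1.** *For every network there is a Lebesgue-null set of lag profiles, depending only on the network, outside which the following holds. Learning is asymptotically efficient if and only if the network is a loose quilt of depth at most one.*

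To see the role of depth, view each gate $\{a,b\}$ as an oscillator with period $\tau_a+\tau_b$. Under generic lags, distinct gates do not resonate. Without a circle, swings in influence therefore grow more slowly than any power of $t$, however many gates a signal passes.

A signal that travels to the circle and back passes the same gates twice, and a gate always resonates with itself. At depth $r\ge1$, the resulting noise in an estimate reaches order roughly $t^{r+1/2}$. The circle also repeats the evidence, which accumulates at rate $t^2$. Evidence wins exactly when $r\le1$.

### 4.3 Equal lags

Under equal lags we set every $z_i=z$. The *resonance order* $K$ of a loose quilt is the highest order of a pole at $z=-1$ among the entries of $\Sigma$, or zero if there is none. Without a simple circle, Lemma 1 shows that $K$ is the largest number of gates between two agents. With one, $K$ is computed from (4).

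**Theorem 2.** *Let lags be equal, and let the network be wheel-free with $\kappa$ simple circles. Learning is asymptotically efficient if and only if the network is a loose quilt and $K\le1+\kappa$.*

**Example 2.** Link agent 0 to every member of the line 1–2–3–4. There are two gates between agents 1 and 4, namely $\{0,2\}$ and $\{0,3\}$. Under equal lags,

$$P_{41}=\frac{z^2(1+3z)}{(1+z)^2},$$

so $a_{41}$ takes the values $0,0,1,2,-1,4,-3,6,\dots$. Now attach a simple circle that shares exactly one agent with this network. The theorems give the following outcomes.

| Network | Equal lags | Almost all lags |
|---|---|---|
| No circle | fails | learns |
| Circle through agent 0 | learns | learns |
| Circle through agent 1 | fails | fails |

The second network has both of Li and Tan's sources of error. Under their timing, the echo chamber is what allows its agents to learn. ⋄

## 5 When early signals are never outweighed

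**Definition 4.** A network is *explosive* under given lags if $\limsup_{t\to\infty}t^{-1}\log|a_{ij}(t)|>0$ for some $i$ and $j$.

**Lemma 3.** *In an explosive network there are an agent $i$ and dates $t_k\to\infty$ with the following property. In each state, some finite history of signals of positive probability makes her belief in that state tend to zero along $t_k$, whatever signals follow.*

The next result supplies the necessary conditions for both theorems.

**Proposition 2.** *Under equal lags, a network is explosive in each of these cases:*

*(a) $\chi<0$;*

*(b) it is a wheel;*

*(c) it is wheel-free and is not a loose quilt;*

*(d) it contains a triangle and $c_{\{i\}}\ne0$ for every agent $i$.*

The difficulty in (c) is that repeated copies of a signal might cancel against negatively weighted copies. The proof shows that they never cancel enough. For instance, link a fifth agent to agents 1 and 3 in Example 1. This is the network simulated in Li and Tan's Figure 5. The proof gives it the characteristic polynomial $\lambda^3(\lambda+1)-2$, whose root near $-1.54$ produces the growing swings they observe.

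Under rationally independent lags, copies of a signal that carry different monomials $z^m$ never arrive together. Growth that begins in a subnetwork then cannot be cancelled from outside.

**Proposition 3.** *For any network, the following are equivalent:*

*(i) it is a loose quilt;*

*(ii) under all lags, every influence is bounded by a polynomial in $t$;*

*(iii) it is not explosive under some rationally independent lags;*

*(iv) under equal lags, none of its connected subnetworks is explosive.*

Thus, even under the original timing, loose quilts are exactly the networks that avoid exponential growth regardless of which agents take part.

## 6 Conclusion

For almost all lags, four conditions on the network decide whether locally Bayesian agents learn the truth from i.i.d. signals. Counting echo chambers is not enough, since overlapping cliques can defeat learning on their own.

One case remains open. Under exactly equal lags, a network that contains a wheel might cancel the wheel's growth through coincident arrivals. We conjecture that this never happens, so that Theorem 2 holds without the wheel-free assumption. Proposition 2 excludes such cancellation in several cases. By Proposition 3, any exception would become explosive after an arbitrarily small change in the lags.

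## A Appendix: Proofs

An agent is *simplicial* if her neighbors form a clique. Deleting her keeps the network connected and changes neither $\chi$ nor the set of simple circles. We use two standard facts (Dirac, 1961; Blair and Peyton, 1993).

**(F1)** A chordal network is complete or has two unlinked agents each of whose neighbors are pairwise linked. Consequently, its Euler characteristic is its number of components.

**(F2)** A connected chordal network has a *clique tree*. Its nodes are the maximal cliques, and the nodes containing any given agent form a subtree. The *label* of an edge is the intersection of its endpoints, and it separates the remaining agents on the two sides. Every minimal set separating unlinked agents $i$ and $j$ is a label on the path joining their subtrees.

### A.1 The solution

**Proof of Proposition 1.** Write $u(D)=\sum_{h\in D}u_h$. Since $\Sigma_D=\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/u_h)$, for any vector $\beta$ and any $i\in D$,

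$$(\Sigma_D^{-1}\beta)_i=u_i(\beta^i-Y_D),\qquad Y_D=\frac{\sum_{h\in D}u_h\beta^h}{1+u(D)}. \tag{5}$$

By (2), $Z^{-1}H$ is holomorphic at $z=0$ with value $I$. The same is therefore true of its inverse $P$.

Put $\beta=PX$ and $\gamma^C=\sum_{D\supseteq C}c_DY_D$. By (2),

$$\sum_{h\in g_C}u_h(\beta^h-\gamma^{C\cup\{h\}})=\sum_{D\supseteq C}c_D\sum_{h\in D}u_h(\beta^h-Y_D)=\sum_{D\supseteq C}c_DY_D=\gamma^C.$$

Also, $H\beta=ZX$ reads $u_i(\beta^i-\gamma^{\{i\}})=z_iX^i$. So (1) holds. Each power series acts as a finite sum at each date, which gives (3).

Since $u_h$ has no constant term, (1) has only one solution, both in functions of time and in formal power series. Setting $z_v=0$ outside a subnetwork reduces the equations for its cliques to its own system (1). This proves the last claim. ∎

We use the block inversion identity

$$\begin{pmatrix}D+RAR^\top&RA\\AR^\top&A\end{pmatrix}^{-1}=\begin{pmatrix}0&0\\0&A^{-1}\end{pmatrix}+(I,-R)^\top D^{-1}(I,-R). \tag{6}$$

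**Lemma 4.** *Let $g=g'\cup g''$, where $S=g'\cap g''$ is a clique and no link joins $g'\setminus S$ to $g''\setminus S$. Let $\Sigma',\Sigma''$ be the matrices of the two subnetworks. Suppose $g''$ is connected and chordal, and put $R=\Sigma''(g'',S)\Sigma_S^{-1}$. Then*

$$\Sigma(g',g')=\Sigma',\qquad \Sigma(g'',g')=R\,\Sigma'(S,g'),$$

$$\Sigma(g'',g'')=\Sigma''+R\big(\Sigma'(S,S)-\Sigma_S\big)R^\top.$$

*In particular, deleting a simplicial agent leaves the other entries of $\Sigma$ unchanged. In a connected chordal network, $\Sigma(C,C)=\Sigma_C$ for every clique $C$.*

**Proof.** Every clique lies in $g'$ or $g''$, so inclusion–exclusion gives $H=H'+H''-\Sigma_S^{-1}$.

First suppose $\Sigma''(S,S)=\Sigma_S$. Applying (6) to $\Sigma''$ with $A=\Sigma_S$ identifies $H''-\Sigma_S^{-1}$ with the last term of (6), formed from the rows of $R$ outside $S$. Applying (6) again with $A=\Sigma'$ gives the three formulas.

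The supposition holds when $g''$ is a clique, which proves the claim about simplicial agents. By (F1), a connected chordal network can be reduced to any of its cliques by deleting simplicial agents. This proves the last claim, and hence the supposition in general. ∎

When $g''$ is a clique, each row of $R$ outside $S$ equals $\big(u_h/(1+u(S))\big)_{h\in S}$.

**Proof of Lemma 1.** If $i$ and $j$ are equal or linked, use Lemma 4. Otherwise, repeatedly delete simplicial agents other than $i$ and $j$. This preserves $\Sigma(i,j)$. It also preserves the chordless paths from $i$ to $j$, and hence the gates.

Each leaf of a clique tree has an agent who belongs to no other node, and any such agent is simplicial. So the remaining clique tree is a path $Q_0,\dots,Q_b$, with labels $S_1,\dots,S_b$, such that

$$Q_0=\{j\}\cup S_1,\qquad Q_l=S_l\cup S_{l+1}\ \ (0<l<b),\qquad Q_b=S_b\cup\{i\}.$$

By maximality of the $Q_l$, neither of two consecutive labels contains the other. By the subtree property, no label contains another. Thus (F2) shows that the labels are exactly the minimal sets separating $i$ from $j$. A label of size three or more would give two unlinked agents three common neighbors. The labels are therefore singletons or gates.

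By Lemma 4, $\Sigma(v,j)$ equals $y_0=1$ on $S_1$ and has a common value $y_l$ on $Q_l\setminus S_l$. In particular, $\Sigma(i,j)=y_b$. If $S_l=\{a\}$, then $y_l=z_ay_{l-1}$. If $S_l=\{a,a'\}$, then after ordering its members,

$$y_l=\frac{z_a(1-z_{a'})\,y_{l-1}+z_{a'}(1-z_a)\,y_{l'}}{1-z_az_{a'}},$$

where either $l'=l-1$, or $l'<l-1$ and $|S_{l-1}|=2$. This gives the stated form. As $s\to0$, the two weights have finite limits that sum to one, so $y_l\to1$.

Under equal lags the second recursion is $y_l=z(y_{l-1}+y_{l'})/(1+z)$. By induction, the pole order of $y_l$ at $-1$ is exactly the number of gates among $S_1,\dots,S_l$. Indeed, the two summands are either equal or have different pole orders. Hence $N_{ij}(-1,\dots,-1)\ne0$. ∎

**Proof of Lemma 2.** Suppose $v\notin O$ has two unlinked neighbors on $O$. She is not linked to all of $O$, so some maximal run of her non-neighbors on $O$ is bounded by two distinct unlinked neighbors. Together with $v$, this arc is a second simple circle, a contradiction.

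Now suppose a component has unlinked neighbors $a,b\in O$. Take a shortest path $a,v,\dots,b$ through the component, and close it with either arc of $O$. The resulting circle misses a member of $O$, so it lies in a chordal subnetwork. A shortest circle through the link $av$ using only its agents is therefore a triangle. The third agent can only be $a$'s neighbor on the chosen arc. Using both arcs, we find that $v$ is linked to both neighbors of $a$ on $O$. This contradicts the previous paragraph and establishes the decomposition.

On a line, Lemma 4 shows that $\Sigma(v,v)=1/z_v$ and that $\Sigma(v,v')$ is the product of $z_h$ over the agents strictly between $v$ and $v'$. The rows of $H$ for the circle are those of the infinite line that winds around it. Summing over all copies of $v'$ on that line gives the circle's matrix $\Sigma^O$:

$$\Sigma^O(e_p,e_q)=\mathbf 1_{p=q}\Sigma_{e_p}+\frac{w_{pq}\,\sigma_p^+(\sigma_q^-)^\top+w_{qp}\,\sigma_p^-(\sigma_q^+)^\top}{1-w}.$$

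Here $\sigma_p^+$ and $\sigma_p^-$ are the columns of $\Sigma_{e_p}$ indexed by $o_p$ and $o_{p-1}$.

Attach the pieces one at a time using Lemma 4. With $R_i=\Sigma^p(i,e_p)\Sigma_{e_p}^{-1}$, we obtain

$$\Sigma(i,j)=R_i\Sigma^O(e_p,e_q)R_j^\top+\mathbf 1_{p=q}\big(\Sigma^p(i,j)-R_i\Sigma_{e_p}R_j^\top\big). \tag{7}$$

Since $R_i\sigma_p^\pm=\rho_i^\pm$, this is (4). ∎

### A.2 Explosive networks

**Proof of Lemma 3.** Choose $i$ and $\eta>0$ such that $\alpha(t)e^{-\eta t}$ is unbounded, where $\alpha(t)=\max_j|a_{ij}(t)|$. Choose dates $t_k\to\infty$ at which this function is at least as large as at all earlier dates. The weights $a_{ij}(t_k-\nu)/\alpha(t_k)$ are then bounded in absolute value by $e^{-\eta\nu}$. Along a subsequence they converge in $\ell^1$ to weights $b_{j\nu}$ with $\max_j|b_{j0}|=1$.

For $\nu\le L$, choose signals with $\xi^j_\nu\ne0$ and $b_{j\nu}\xi^j_\nu\le0$. If $L$ is large, then $\sum_{j,\nu}b_{j\nu}\xi^j_\nu<0$ for every continuation. This sum is the limit of $\beta^i(t_k)/\alpha(t_k)$, so $\beta^i(t_k)\to-\infty$. ∎

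**Lemma 5.** *In a wheel-free network there is a connected graph $\Gamma$ on the maximal cliques with these properties. The nodes containing any given clique induce a tree. Each non-maximal clique $S$ is the label, meaning the intersection of the endpoints, of exactly $-c_S$ edges. The number of nodes minus the number of edges is $\chi$.*

**Proof.** Maximal cliques have counting number one. For a non-maximal clique $S$, the subnetwork $g_S\setminus S$ is chordal. If it has $k$ components, then $c_S=1-\chi(g_S\setminus S)=1-k$. For each component, choose a maximal clique that contains $S$ and meets that component. Join the first chosen clique to the other $k-1$. These edges have label $S$.

Let $\Gamma_C$ be induced by the nodes containing $C$. We show that it is connected by downward induction on $|C|$. If $v,v'\in g_C\setminus C$ are linked, then $\Gamma_{C\cup\{v\}}$ and $\Gamma_{C\cup\{v'\}}$ are connected and share a node. The edges labelled $C$ join the parts that arise from different components of $g_C\setminus C$.

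By (2), $\Gamma_C$ has one more node than it has edges, so it is a tree. Since the network is connected, so is $\Gamma$. The final count also follows from (2). ∎

**Proof of Proposition 2.** Put $\lambda=1/z$. Under equal lags, the network is explosive exactly when $\Sigma$ has a pole with $1<|\lambda|<\infty$. This happens whenever $H$ is finite and singular at such a point. Let $J_C$ be the all-ones matrix on $C$. By (5),

$$M(\lambda):=(\lambda-1)H=I-\sum_C\frac{c_C\,J_C}{\lambda+|C|-1}. \tag{8}$$

*(a)* The symmetric matrix $H$ is continuous on $(1,\infty)$ and positive definite for large $\lambda$. As $\lambda\downarrow1$,

$$\mathbf 1^\top H\mathbf 1=\sum_C\frac{c_C|C|}{\lambda+|C|-1}\to\chi<0.$$

So $H$ is singular at some $\lambda>1$.

*(b)* In a wheel, the triangles and the hub have counting number $1$, the spokes have $-1$, and all other cliques have $0$. The circle has length $\ell\ge4$, so some $\ell$th root of unity $\zeta$ has argument in $(\pi/3,\pi)$. The vector equal to $\zeta^p$ at $o_p$ and zero at the hub is an eigenvector of $M$, with eigenvalue

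$$1+\frac1{\lambda+1}-\frac{2+\zeta+\bar\zeta}{\lambda+2}=\frac{(\lambda+1-\zeta)(\lambda+1-\bar\zeta)}{(\lambda+1)(\lambda+2)}.$$

This vanishes at the nonreal point $\lambda=\zeta-1$, whose modulus exceeds one.

*(c)* Let the network be wheel-free, with $\Sigma$ holomorphic for $|\lambda|>1$. We show that it is a loose quilt. By (a), $\chi\ge0$. In Steps 1–3, suppose for contradiction that it has two simple circles.

*Step 1: reduction to a ring of cliques.* By Lemma 4, we may delete simplicial agents until none remains. Then $\Gamma$ has more than one node and no leaf. Since $\chi\ge0$, it is a cycle $Q_1,\dots,Q_b$. Put

$$S_l=Q_{l-1}\cap Q_l,\qquad V_l=Q_l\setminus S_l,\qquad k_l=|S_l|,\qquad \Delta_l=\lambda+k_l-1.$$

The nodes containing an agent form a path with at least two nodes. Thus the $V_l$ partition the agents, and $Q_l=S_l\cup S_{l+1}$. In particular, neither of two consecutive labels contains the other.

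By Lemma 5 and (6),

$$H=\sum_l\big(\Sigma_{Q_l}^{-1}-\Sigma_{S_l}^{-1}\big)=(I-B)^\top D^{-1}(I-B). \tag{9}$$

Here $B_{vh}=1/\Delta_l$ for $v\in V_l$ and $h\in S_l$, and the other entries of $B$ vanish. The matrix $D$ is block diagonal with blocks $(\lambda-1)(I+J_{V_l}/\Delta_l)$. One eigenvalue of block $l$ is

$$(\lambda-1)\,\frac{\lambda+|Q_l|-1}{\lambda+k_l-1}, \tag{10}$$

and the others equal $\lambda-1$.

Let $E_{ll'}=|S_l\cap V_{l'}|$. The identity $\det(I-AA')=\det(I-A'A)$ gives

$$\det(I-B)=\frac{f(\lambda)}{\prod_l\Delta_l},\qquad f(\lambda)=\det\big(\operatorname{diag}(\Delta_l)-E\big).$$

The matrix $E$ has zero diagonal and row sums $k_l$. So $f$ is monic of degree $b$, its roots sum to $\sum_l(1-k_l)$, and $f(1)=0$.

*Step 2: $\det(I-B)$ has no zero with $|\lambda|>1$.* We have $\det\Sigma=\det D/\det(I-B)^2$. Away from the negative integers, $\det D$ is finite and nonzero in this region, so the claim is immediate there.

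Fix an integer $\lambda_0\le-2$. The order of $\det D$ at $\lambda_0$ is

$$e=\#\{l:|Q_l|=1-\lambda_0\}-\#\{l:k_l=1-\lambda_0\}.$$

The fraction in (10) is negative exactly on $(1-|Q_l|,\,1-k_l)$. Hence, as real $\lambda$ increases through $\lambda_0$, the number of positive eigenvalues of $D$ changes by $e$. By (9) and Sylvester's law of inertia, the same holds for $\Sigma$.

Since $\Sigma$ is holomorphic at $\lambda_0$, its nullity there is at least $|e|$. So $\det\Sigma$ has order at least $|e|$, and $\det(I-B)$ has order at most zero.

It follows that the roots of $f$ outside the closed unit disc, counted with multiplicity, form a sub-multiset of $\{1-k_l\}$.

*Step 3: the contradiction.* Suppose first that all $k_l\ge2$. Match each root outside the disc with an equal $1-k_l$, and match the remaining roots with the remaining indices. Each remaining root has real part at least $-1\ge1-k_l$, and the inequality is strict for the root $1$. This contradicts the formula for the sum of the roots.

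So some $k_l=1$. View $E$ as a weighted directed graph whose arcs run backward around the ring. An arc $l\to l'$ comes from an agent who belongs to $S_{l'+1},\dots,S_l$. It cannot skip a node $p$ with $k_p=1$, since then $S_p\subseteq S_{p+1}$. Every directed cycle therefore contains every such node, and no two directed cycles are disjoint. Expanding the determinant gives

$$f(\lambda)=\prod_l\Delta_l-\sum_{\mathcal C}E(\mathcal C)\prod_{l\notin\mathcal C}\Delta_l,$$

where $\mathcal C$ runs over directed cycles and $E(\mathcal C)$ is the product of the weights on $\mathcal C$.

From $f(1)=0$ we get $\sum_{\mathcal C}E(\mathcal C)\prod_{l\in\mathcal C}k_l^{-1}=1$. On the other hand,

$$|f(0)|=\prod_{k_l\ge2}(k_l-1)\cdot\sum_{\mathcal C}E(\mathcal C)\prod_{l\in\mathcal C,\ k_l\ge2}\frac1{k_l-1}.$$

The cycle through all nodes has positive weight, because $S_l\not\subseteq S_{l-1}$. So if any $k_l\ge2$, the last sum exceeds one. But Step 2 bounds $|f(0)|$, the product of the moduli of the roots, by $\prod_{k_l\ge2}(k_l-1)$.

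Hence all $k_l=1$, and the reduced network is a single circle. This contradicts the presence of two simple circles.

*Step 4: common neighbors.* We now know that there is at most one simple circle. Suppose two unlinked agents have three common neighbors.

If the network is chordal, (F2) gives a label $S=Q\cap Q'$ of size $k\ge3$. For $v\in Q\setminus S$ and $v'\in Q'\setminus S$, Lemma 4 gives

$$\Sigma(v,v')=\mathbf 1^\top\Sigma_S^{-1}\mathbf 1=\frac{k}{\lambda+k-1}.$$

This has a pole at $\lambda_0=1-k\le-2$, a contradiction.

If there is a circle, the decomposition in Lemma 2 places the two agents and their common neighbors in one piece $p$. So $\Sigma^p$ has a pole at some $\lambda_0\le-2$. The matrix $(1-z^\ell)\Sigma^O(e_p,e_p)$ has diagonal entries $z^{-1}+z^{\ell-1}$ and off-diagonal entries $1+z^{\ell-2}$. It is therefore invertible for $0<|z|\le1/2$.

Since $\Sigma(i,e_p)=R_i\Sigma^O(e_p,e_p)$, every $R_i$ in the piece is holomorphic at $\lambda_0$. By (7), so is $\Sigma^p$. This contradiction proves (c).

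*(d)* Let $W_k=\sum_{|C|=k}c_CJ_C$ have rank $r_k$. By (8),

$$F(\lambda)=\det M(\lambda)\prod_k(\lambda+k-1)^{r_k}$$

is a monic polynomial. We have $r_1=n$, and $r_k\ge1$ for the largest clique size $k\ge3$. Hence

$$|F(0)|=\prod_i|c_{\{i\}}|\prod_{k\ge2}(k-1)^{r_k}\ge2.$$

So $F$ has a root $\lambda_0$ with $|\lambda_0|>1$. If $M$ is finite there, it is singular and we are done. Otherwise $\lambda_0=1-k$ for some $k$. If $M^{-1}$ were holomorphic there, we would have $M^{-1}(\lambda_0)W_k=0$. Then $\det M^{-1}$ would vanish to order at least $r_k$, contradicting $F(\lambda_0)=0$. ∎

**Proof of Proposition 3.** In a loose quilt, Lemmas 1 and 2 express each $P_{ij}$ as a polynomial divided by factors of the form $1-z^m$. So (i) implies (ii), and clearly (ii) implies (iii).

Under (iii), the numbers $m\cdot\tau$ are distinct, so $p_{ij}(m)$ is the jump of $a_{ij}$ at $m\cdot\tau$. Hence $p_{ij}(m)=O(e^{\eta\,m\cdot\tau})$ for every $\eta>0$, and $P$ converges absolutely when all $|z_v|<1$. Set $z_v=z$ on a subnetwork and $z_v=0$ elsewhere. Proposition 1 gives (iv).

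Under (iv), Proposition 2(b) shows that the network is wheel-free, and Proposition 2(c) then gives (i). ∎

### A.3 Learning in loose quilts

Define

$$A_{ij}(t)=\sum_{\nu\le t}a_{ij}(t-\nu),\qquad \mathcal V_i(t)=\sum_j\sum_{\nu\le t}a_{ij}(t-\nu)^2.$$

**Lemma 6.** *(a) Suppose that, for some $c,k,\delta>0$, eventually $A_{ij}(t)\ge ct^k$ for all $j$, and $\mathcal V_i(t)=O(t^{2k-\delta})$. Then agent $i$ learns the state almost surely.*

*(b) If $\max_j|A_{ij}(t)|=o(\mathcal V_i(t)^{1/2})$ along a sequence $t\to\infty$, she does not.*

**Proof.** In state $\theta$, the mean of $\beta^i(t)$ is a fixed positive combination of the $A_{ij}(t)$, and its variance is of exact order $\mathcal V_i(t)$.

For (a), Hoeffding's inequality gives $\Pr(\beta^i(t)\le\mathbb E\beta^i(t)/2)\le\exp(-c't^\delta)$ for large $t$. The estimate changes only at dates $\nu+m\cdot\tau$, and there are polynomially many of these below $t$. By the Borel–Cantelli lemma, $\beta^i(t)\to\infty$ almost surely. This holds for each $\theta'\ne\theta$.

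For (b), the standardized estimate $\zeta_t$ has a uniformly bounded fourth moment, because it is a weighted sum of independent variables drawn from finitely many bounded laws. So $\mathbb E\zeta_t^-=\mathbb E|\zeta_t|/2\ge c>0$. By Cauchy–Schwarz, $\Pr(\zeta_t<-c/2)\ge c^2/4$. Along the given sequence, $\Pr(\beta^i(t)<0)$ is therefore eventually bounded away from zero. Thus, with positive probability, $\beta^i(t)<0$ at arbitrarily late dates. ∎

**Proof of Theorem 2.** By Proposition 2(c) and Lemma 3, we need only consider loose quilts. At integer dates, $a_{ij}$ and $A_{ij}$ are the coefficients of $P_{ij}/(1-z)$ and $P_{ij}/(1-z)^2$.

By Lemmas 1 and 2, $P_{ij}\sim c(1-z)^{-\kappa}$ at $z=1$, with $c>0$. Poles other than $\pm1$ occur only when $\kappa=1$, and they are simple and lie on the unit circle. Partial fractions give

$$a_{ij}(t)=O(t^\kappa+t^{K-1}),\qquad A_{ij}(t)=c't^{1+\kappa}+O(t^\kappa+t^{K-1}),\qquad c'>0.$$

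If $K\le1+\kappa$, then $\mathcal V_i=O(t^{2\kappa+1})$ and Lemma 6(a) applies.

If $K\ge2+\kappa$, some $|a_{ij}(t)|$ has exact order $t^{K-1}$. For that $i$, $\mathcal V_i^{1/2}$ has order $t^{K-1/2}$, while every $A_{ij}$ is $O(t^{K-1})$. Lemma 6(b) applies. ∎

For generic lags, add a variable $z_0$ with lag $\tau_0=1$ to represent the signal clock. For a power series $F$ in $z_0,\dots,z_n$, let $a_F(t)$ be the sum of its coefficients over $m\cdot\tau\le t$. Then $A_{ij}=a_F$ for $F=P_{ij}/(1-z_0)$.

**Lemma 7.** *Let $F=N(z)/\prod_{l=1}^d(1-z^{m_l})^{e_l}$, where $N$ is a polynomial, the $m_l\in\mathbb N^{n+1}$ are linearly independent, and $e_l\ge1$. Put $e=\sum_l(e_l-1)$. For almost all lags the following holds. If $F(e^{-s\tau})\sim cs^{-k}$ as $s\downarrow0$, with $c\ne0$ and $k\ge0$ an integer, then for every $\varepsilon>0$,*

$$a_F(t)=\frac{ct^k}{k!}+O(t^{k-1}+t^{e+\varepsilon}).$$

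**Proof.** The claim is invariant under a common rescaling of all lags, so we may let $\tau_0$ vary too. Put $T_l=m_l\cdot\tau$. By linear independence, null sets of $T$ pull back to null sets of $\tau$.

Let $\mathcal N(t)=\#\{v\in\mathbb N^d:v\cdot T\le t\}$. Its Laplace transform is $\Phi(s)=s^{-1}\prod_l(1-e^{-sT_l})^{-1}$. Let $\pi(t)$ be the residue of $\Phi(s)e^{st}$ at zero, a polynomial of degree $d$. We first show that $\mathcal N=\pi+O(t^\varepsilon)$ for almost every $T\in[1/L,L]^d$, for any $L>1$. The case $d=0$ is trivial.

Let $x\ge2$ be a power of two. Put $h=x^{-d}$ and $\bar{\mathcal N}(t)=h^{-1}\int_{t-h}^t\mathcal N$. Then $\bar{\mathcal N}(t)\le\mathcal N(t)\le\bar{\mathcal N}(t+h)$, and

$$\bar{\mathcal N}(t)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}s=1/x}\Phi(s)\,\frac{1-e^{-sh}}{sh}\,e^{st}\,ds.$$

For $1\le t\le2x$, move the segment $|\operatorname{Im}s|\le1/L$ to $\operatorname{Re}s=-1$. Only the pole at zero is crossed. It contributes $\pi(t)+O(1)$, and the three new sides contribute $O(1)$. The rest is at most a constant times

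$$\mathcal E_x(T)=\int_{|\omega|\ge1/L}\min\Big(1,\frac2{h|\omega|}\Big)\prod_l\big|1-e^{-(1/x+\mathrm i\omega)T_l}\big|^{-1}\frac{d\omega}{|\omega|}.$$

The $l$th factor is $O\big(1/(x^{-1}+\operatorname{dist}(\omega T_l,2\pi\mathbb Z))\big)$. Its integral over $T_l$ is therefore $O(\log x)$, uniformly in $|\omega|\ge1/L$. Thus $\int\mathcal E_x\,dT=O(\log^{d+1}x)$. It follows that $\sum_x\mathcal E_x/\log^{d+3}x$, summed over powers of two, is finite for almost every $T$. Taking $x/2<t\le x$ proves the estimate.

Multiplying a series by $N$ forms a finite combination of shifts, which preserves the form "polynomial plus error." Dividing by one more factor $1-z^{m_l}$ sums over the dates $t,t-T_l,t-2T_l,\dots$. This turns a polynomial into a polynomial plus $O(1)$ and raises the error exponent by one. Hence $a_F=\tilde\pi+O(t^{e+\varepsilon})$ for a polynomial $\tilde\pi$.

Finally, compare with the Laplace transform $F(e^{-s\tau})/s$ as $s\downarrow0$. If $\deg\tilde\pi>e$, its leading term must be $ct^k/k!$. Otherwise $k\le e$, and the stated estimate again holds. ∎

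**Proof of Theorem 1.** Almost all lags are rationally independent. By Proposition 3 and Lemma 3, learning then fails outside loose quilts. So consider a loose quilt of depth $r$.

*Step 1: independence of the periods.* Along a path in a clique tree, list the distinct two-agent labels in order. Each one after the first contains an agent who is absent from its predecessor. By the subtree property, she is absent from every node before that predecessor. These pairs therefore form a forest on the agents, and their indicator vectors are linearly independent. By (F2), this applies to the gates between any two agents of a chordal loose quilt.

Independence also holds for the distinct two-agent labels on a subtree with three legs. On each leg, every pair after the first has an agent who appears neither earlier on that leg nor on another leg. Working inward, any linear relation must involve only the first pairs of the legs. At most three distinct pairs always have independent indicator vectors.

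Now consider the term $\rho_i^+\rho_j^-/(1-w)$ in (4). The other term is symmetric.

If $p\ne q$, its gates form two forests that share at most one agent. Their union is a forest, and no gate is repeated.

If $p=q$, its gates are labels on the subtree spanned by nodes containing $i$, $j$ and $e_p$. So the distinct gates are independent. A gate that occurs in both factors avoids both members of $e_p$. Since those members are linked, it is a gate between $i$ and $O$. Thus at most $r$ gates are repeated. When $j=i$, the repeated gates are exactly those between $i$ and $O$.

In either case the gates involve at most two members of $O$. So the exponent vector of $w$ is independent of theirs, and the clock vector is independent of all of these.

*Step 2: sufficiency.* Apply Lemma 7 term by term to $P_{ij}$ and $P_{ij}/(1-z_0)$, using the limits in Lemma 1. Without a circle,

$$a_{ij}(t)=O(t^\varepsilon),\qquad A_{ij}(t)=t+O(t^\varepsilon),$$

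and Lemma 6(a) applies with $k=1$. With a circle, put $\tau(O)=\sum_{v\in O}\tau_v$. Then

$$a_{ij}(t)=O(t+t^{r+\varepsilon}),\qquad A_{ij}(t)=\frac{t^2}{\tau(O)}+O(t+t^{r+\varepsilon}). \tag{11}$$

If $r\le1$, then $\mathcal V_i=O(t^{3+2\varepsilon})$, and Lemma 6(a) applies with $k=2$.

*Step 3: necessity.* Let $r\ge2$, and let agent $i$ have gates $S_1,\dots,S_r$ between herself and $O$. Let $T_l$ be the sum of the two lags in $S_l$. By (4) and Lemma 1,

$$P_{ii}=1+\frac{N(z)}{N_1(z)\prod_{l=1}^r\big(1-\prod_{v\in S_l}z_v\big)^2},$$

where $N$ and $N_1$ are polynomials, $N(-1,\dots,-1)\ne0$, and $N_1$ is a product of factors $1-z^m$.

The $S_l$ form a forest on $g$, with the remaining agents as isolated vertices. Choose a root in each component, and let $\phi$ be the vector of the roots' lags. Then $(T,\phi)$ is a linear coordinate system for $\tau$. Each $\tau_v$ equals plus or minus a coordinate of $\phi$, plus an integer combination of the $T_l$.

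Fix $T$ with $T_2/T_1$ irrational. By Dirichlet's approximation theorem, for each integer $x\ge2$ there is an integer $q\in[1,x^{r-1}]$ such that every $qT_l/T_1$ is within $1/x$ of an integer. Take the least such $q$ and set $\omega_x=2\pi q/T_1$. Then

$$\omega_x\to\infty,\qquad \omega_x=O(x^{r-1}),\qquad e^{-\mathrm i\omega_xT_l}=1+O(1/x).$$

Consequently $N(e^{-\mathrm i\omega_x\tau})=\tilde N(\omega_x\phi)+O(1/x)$, where $\tilde N$ is a fixed trigonometric polynomial with $\tilde N(\pi,\dots,\pi)=N(-1,\dots,-1)\ne0$.

For almost every $\phi$, the sequence $\tilde N(\omega_x\phi)$ does not tend to zero. Indeed, on any set of positive finite measure, the Riemann–Lebesgue lemma shows that the average of $|\tilde N(\omega_x\phi)|^2$ tends to the constant coefficient of $|\tilde N|^2$, which is positive. Pointwise convergence to zero on that set would contradict bounded convergence.

By Fubini's theorem, for almost all lags there are therefore $c>0$ and infinitely many $x$ such that

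$$|P_{ii}(e^{-s\tau})|\ge cx^{2r}\qquad\text{whenever } s=1/x+\mathrm i\omega,\ \ |\omega-\omega_x|\le1/x.$$

On this segment $|s|=O(x^{r-1})$. Since $P_{ii}(e^{-s\tau})/s$ is the Laplace transform of $a_{ii}$, Plancherel's theorem gives, for these $x$,

$$\int_0^\infty e^{-2t/x}a_{ii}(t)^2\,dt\ \ge\ c'\,x^{4r}\,x^{-2(r-1)}\,x^{-1}=c'x^{2r+1}. \tag{12}$$

We also have $\int_0^ta_{ii}^2\le\int_{t-1}^t\mathcal V_i$. If $\mathcal V_i(t)=O(t^{2r+1/2})$, integration by parts would make the left side of (12) $O(x^{2r+1/2})$, which is impossible.

So $\mathcal V_i(t)^{1/2}\ge t^{r+1/4}$ along a sequence $t\to\infty$. Since $r\ge2$, (11) gives $A_{ij}(t)=O(t^{r+\varepsilon})$ for all $j$. Take $\varepsilon<1/4$. By Lemma 6(b), learning is not asymptotically efficient.

Only finitely many null sets were excluded, and each depends only on the network. ∎
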